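# The Popper Dimension of 1NN Prototype Sets in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC dimension of a family of classifiers measures its capacity on the most favourable point set. We ask for the capacity of nearest-neighbour (1NN) classifiers with $m$ prototypes in $\mathbb R^d$ on the least favourable point set in general position. The largest $n$ for which every such set of $n$ points is shattered is shown to be $dm+O(d+m)$. This is asymptotically one point per real parameter, whereas the VC dimension has order $dm\log m$ for $d\ge4$. The upper bound rests on a new estimate for upper envelopes along a rapidly growing sequence of points. We also show that the least possible Rademacher complexity on $n\ge dm$ points in general position has order $\sqrt{dm/n}$. If the prototypes must be selected from the data, then every point set has a labelling for which no point can be discarded.

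## 1. Introduction

A family of two-class classifiers *shatters* a finite set if it produces every labelling of that set. Its VC dimension is the largest $n$ for which some set of $n$ points is shattered. Replacing "some" by "every" gives the *Popper dimension* (Corfield et al., 2009).

An edited nearest-neighbour classifier stores $m$ labelled prototypes, and gives each query the label of the closest one. Gunn and Kuncheva (2019) bounded the VC dimension of these classifiers. They also corrected a claim of Karaçalı and Krim (2003) that this dimension equals $m$, observing that the argument offered concerns the Popper dimension instead. They did not pursue the latter quantity, noting that learning theory had found no use for it.

The Popper dimension is indeed $m$, since Voronoi cells are convex and $m+1$ collinear points with alternating labels therefore need $m+1$ prototypes. But this example is degenerate. For the same reason, half-spaces have Popper dimension 2 in every dimension. The usual remedy is to admit only sets in *general position*, meaning that any $d+1$ or fewer of the points are affinely independent. A sample from a distribution with a density has this property almost surely. Our question is then the following.

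> How many points in general position can $m$ prototypes always classify correctly, wherever the points lie and however they are labelled?

We call this number $\operatorname{Pop}(d,m)$. It measures how much reduction of a training set can be guaranteed without introducing a training error. To our knowledge it has not been studied. Our main result is that, for all $d,m\ge2$,

$$
2(d-1)\left\lfloor\frac{m-1}{2}\right\rfloor+1\;\le\;\operatorname{Pop}(d,m)\;\le\;(d+2)(m-1)-1. \tag{1}
$$

Thus $\operatorname{Pop}(d,m)/(dm)\to1$ as $d$ and $m$ tend to infinity at any relative rate.

There are three further results. 1) General position permits reduction by a constant factor even in the plane, where (1) does not show this (Proposition 2). 2) No reduction at all can be guaranteed if the prototypes must be data points (Proposition 9). 3) The quantity $\operatorname{Pop}(d,m)$ governs the smallest possible Rademacher complexity, just as the VC dimension governs the largest (Proposition 11).

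Section 2 fixes the conventions and Section 3 reviews earlier work. Lower bounds are given in Sections 4 and 5, and upper bounds in Section 6. Section 7 draws out the consequences and Section 8 summarises. The longer proofs are in the appendices.

## 2. 1NN classifiers as maxima of affine functions

A set of distinct labelled prototypes *realises* a labelling of a finite set $X$ if, for each $x\in X$, every prototype nearest to $x$ has the label of $x$. Distances are Euclidean unless stated otherwise. Then $\operatorname{Pop}(d,m)$ is the largest $n$ such that every labelling of every $n$-point set in general position in $\mathbb R^d$ is realised by at most $m$ prototypes.

Call a labelling *$m$-affine* if there are at most $m$ labelled affine functions such that, at each point, exactly one of them is largest, and it has the label of that point.

The prototype $s$ nearest to $x$ maximises $2\langle s,x\rangle-\|s\|^2$. Hence every labelling realised by $m$ prototypes is $m$-affine: ties between functions with the same label can be removed by perturbing their constant terms. The following converse costs one dimension.

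**Lemma 1.** *Let $X\subset\mathbb R^d$ be finite and in general position, with $d\ge2$. There is a bijection $x\mapsto\bar x$ onto a set $\bar X$ in general position in $\mathbb R^{d-1}$, such that every $m$-affine labelling of $\bar X$ is realised on $X$ by at most $m$ prototypes.*

**Proof.** Choose a point $o$ outside the convex hull of $X$, and outside the affine hull of every subset of at most $d$ points of $X$. Any $d$ or fewer of the vectors $x-o$ are then linearly independent, and some linear functional $\varphi$ is positive on all of them. Put $\bar x=(x-o)/\varphi(x-o)$. These points are distinct and in general position in the hyperplane $\{\varphi=1\}$, which we identify with $\mathbb R^{d-1}$.

Each affine function on this hyperplane is the restriction of a linear functional $\langle\cdot,z\rangle$. Replace it by a prototype at $o+\varepsilon z$ with the same label. We have

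$$
\|x-o-\varepsilon z\|^2=\|x-o\|^2-2\varepsilon\langle x-o,z\rangle+\varepsilon^2\|z\|^2. \tag{2}
$$

For small $\varepsilon>0$, the prototype nearest to $x$ therefore corresponds to the function which is largest at $\bar x$. Any functions which coincide are never the largest, and may be discarded. ∎

## 3. Related Work

Gunn and Kuncheva (2019) show that the VC dimension of 1NN classifiers with $m\ge3$ prototypes is at least $dm+2-d$. For $d\ge4$ and $m\ge3$, Anthony (2026) determines its order to be $\Theta(dm\log m)$, using the lower bound of Csikós et al. (2019) for intersections of half-spaces. These lower bounds concern specially chosen point sets.

Capacity on arbitrary sets in general position goes back to Cover (1965). Baum (1988) showed that about $n/d$ hidden threshold units suffice for any labelling of $n$ such points, by enclosing $d$ points of one class at a time in a thin slab. Sontag (1997) proved that, for suitable analytic families with $W$ parameters, some open set of samples of size $2W+2$ is not shattered. He also gave a slightly weaker result for piecewise-analytic families. This general theory allows two points per parameter, and (1) shows that prototypes attain asymptotically only one.

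In the plane, Dumitrescu and Pach (2002) showed that any $n$ two-coloured points in general position can be divided into $\lceil(n+1)/2\rceil$ monochromatic parts with disjoint convex hulls, and that this is best possible. Their parts need not be the cells of a Voronoi diagram. Hajnal et al. (2022) study the number of prototypes needed to realise labellings of the Boolean cube, a set far from general position.

Our lower bound in (1) combines Baum's slabs with two known simulations. Linear decision lists can be written as maxima of affine functions, and these can be written as 1NN classifiers in one further dimension (Hansen and Podolskii, 2015; DiCicco et al., 2024). Lemma 1 is a projective version of the second simulation, which applies to a given point set.

The upper bound is the main new step. Rapidly growing point sets are a familiar source of extremal examples, notably the stretched grid and its diagonal (Bukh et al., 2011). There, each coordinate grows much faster than the preceding coordinate. Our argument needs the other arrangement of scales, in which each point dwarfs the preceding point in all coordinates at once.

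## 4. Lower bound – two dimensions

Placing a prototype at every data point gives $\operatorname{Pop}(2,m)\ge m$, and (1) gives no more. Nevertheless, excluding collinear triples improves the coefficient of $m$.

**Proposition 2.** *For $n\ge21$, every labelling of $n$ points in general position in the plane is realised by at most $399n/400$ prototypes. Consequently,*

$$
\operatorname{Pop}(2,m)\ge\lfloor400m/399\rfloor .
$$

The proof, in Appendix A, gathers the prototypes into small clusters around a random subset of the data. One prototype is saved in every cluster which serves at least three points. We have not optimised the constant.

## 5. Lower bound – higher dimensions

In higher dimensions a single cluster of prototypes is enough. The number required depends only on the size of the smaller class.

**Proposition 3.** *Let $X\subset\mathbb R^d$ be finite and in general position, with $d\ge2$. A labelling of $X$ in which one class has $r$ points is realised by at most $2\lceil r/(d-1)\rceil+1$ prototypes.*

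**Proof.** See Appendix B. ∎

The construction applies Lemma 1 and then removes the $r$ points from the outside inwards, one facet of their convex hull at a time. Each facet contains $d-1$ points and costs two prototypes.

Among $2(d-1)k+1$ points, the smaller class has at most $(d-1)k$. Taking $k=\lfloor(m-1)/2\rfloor$ gives the first half of (1).

**Corollary 4.** *For $d,m\ge2$,*

$$
\operatorname{Pop}(d,m)\ge2(d-1)\lfloor(m-1)/2\rfloor+1 .
$$

## 6. Upper bounds

The usual hard example for threshold networks consists of alternately labelled points on the moment curve $(t,t^2,\dots,t^d)$. A hyperplane meets this curve at most $d$ times. However, $m$ prototypes determine quadratically many bisecting hyperplanes, so this count gives only $O(dm^2)$.

Along the curve, the nearest prototype follows the upper envelope of $m$ polynomials of degree at most $d$. Even in degree four, such an envelope can have a superlinear number of pieces, by an example of Shor (see Agarwal and Sharir, 2000). We show that only about $dm$ pieces can be seen from sufficiently widely spaced points.

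Fix $d\ge1$, $m\ge2$ and $L\ge10dm$. For $i\ge1$ put

$$
\tau_i=L^i,\qquad t_i=2^{\tau_i},\qquad B_i=\prod_{\ell=1}^d\,[\,t_i^{\ell},\,2t_i^{\ell}\,]\subset\mathbb R^d .
$$

A sequence $x^{(1)},\dots,x^{(n)}$ is *lacunary* if $x^{(i)}\in B_i$ for every $i$. The boxes are disjoint and have non-empty interior, so almost every lacunary sequence is in general position.

**Lemma 5.** *Let $f_1,\dots,f_m$ be affine functions on $\mathbb R^d$. Suppose that at each point $x^{(i)}$ of a lacunary sequence there is a unique largest function $f_{a_i}$. Then $a_i\ne a_{i+1}$ for at most $(d+2)(m-1)-2$ values of $i$.*

**Proof.** See Appendix C. ∎

The idea is to sort the $m$ values of each of the $d+1$ coefficients, and to consider the gaps between consecutive values. Each change of the largest function is charged to a gap. A gap may be charged more than once, but the separation of scales limits the total number of repeated charges to $O(m)$, independently of $d$.

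An alternating labelling of $n$ points requires $n-1$ changes. This gives the second half of (1).

**Proposition 6.** *No set of at most $m$ prototypes realises the alternating labelling of a lacunary sequence of $(d+2)(m-1)$ points. Hence*

$$
\operatorname{Pop}(d,m)\le(d+2)(m-1)-1 .
$$

**Remark 7.** These examples fill an open set of configurations, so stronger genericity assumptions would not exclude them. The bound also survives if the prototypes carry additive weights on squared distance, or if a common Mahalanobis metric is learned along with them. In both cases the labellings are still $m$-affine.

**Remark 8.** Some small cases admit sharper statements. Proposition 6 is exact for two prototypes, where $\operatorname{Pop}(d,2)=d+1$.

For three prototypes, $\operatorname{Pop}(d,3)=2d+1$. Among $2d+1$ points in general position, the smaller class lies on a hyperplane containing no other point, and three collinear prototypes isolate a thin slab about it. Conversely, three prototypes have at most two bisectors between opposite labels, and these meet the moment curve at most $2d$ times.

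In the plane, the extremal examples of Dumitrescu and Pach (2002) give $\operatorname{Pop}(2,m)\le2m-1$.

So far the prototypes have been placed freely. Many editing algorithms, beginning with that of Hart (1968), instead select them from the data. For these algorithms no choice of point set helps.

**Proposition 9.** *Every finite metric space $X$ has a two-class labelling which is not realised by prototypes forming a proper subset of $X$.*

**Proof.** Take a minimum spanning tree of $X$ and give adjacent vertices opposite labels. Suppose that a non-empty proper subset $S$ realises this labelling. Each point of $S$ is its own nearest prototype, so it carries its own label.

A minimum spanning tree contains a shortest edge across every cut. Thus some tree edge $sy$, with $s\in S$ and $y\notin S$, is a shortest edge between $S$ and $X\setminus S$. Then $s$ is a nearest prototype to $y$ and has the wrong label. ∎

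With prototypes selected from the set being labelled, therefore, a set is shattered precisely when it has at most $m$ points. In this sense the value of Karaçalı and Krim is right for prototype selection. Proposition 9 extends the parity example of Hajnal et al. (2022) from the cube to all finite metric spaces. Eppstein (2022) uses minimum spanning trees in the related problem of preserving the whole decision boundary.

## 7. Discussion of asymptotic behaviour

Let $M(d,r)$ be the worst-case number of prototypes needed for a labelled set in general position in $\mathbb R^d$ whose smaller class has $r\ge1$ points.

**Corollary 10.** *For $d,m\ge2$ we have $\operatorname{Pop}(d,m)=dm+O(d+m)$, with an absolute implied constant. Moreover,*

$$
\frac{2r+2}{d+2}+1\;\le\;M(d,r)\;\le\;2\left\lceil\frac r{d-1}\right\rceil+1 .
$$

**Proof.** The first statement follows from (1), and the upper bound on $M$ is Proposition 3. For the lower bound, label $2r+1$ lacunary points alternately, with $L=10d(2r+1)$. The least number $m$ of prototypes realising this labelling satisfies $2\le m\le2r+1$, so Lemma 5 gives $2r\le(d+2)(m-1)-2$. ∎

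Together with the result of Anthony (2026), this shows that the VC dimension exceeds $\operatorname{Pop}(d,m)$ by a factor $\Theta(\log m)$ for $d\ge4$ and $m\ge3$.

The same distinction appears for samples too large to be shattered. For an $n$-point set $X$, define the Rademacher complexity

$$
R_m(X)=\mathbb E\,\max_g\frac1n\sum_{x\in X}\sigma_x\,g(x).
$$

Here the $\sigma_x$ are independent uniform signs, and $g$ ranges over the $\pm1$ labellings realised by at most $m$ prototypes. If $V$ is the VC dimension and $n\ge V$, it is standard that the largest value of $R_m(X)$ has order $\sqrt{V/n}$. We can now determine the smallest.

**Proposition 11.** *Let $d,m\ge2$. Every set $X$ of $n$ points in general position in $\mathbb R^d$ satisfies*

$$
R_m(X)\ge\min\left\{1,\ \tfrac14\sqrt{dm/n}\right\}.
$$

*If $X$ is lacunary, then $R_m(X)\le C\sqrt{dm/n}$ for an absolute constant $C$.*

**Proof.** See Appendix D. ∎

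For $n\ge dm$, the minimum over sets in general position thus has order $\sqrt{\operatorname{Pop}(d,m)/n}$. This gives the Popper dimension a statistical meaning. Suppose that the features have any distribution with a density, and that the labels are independent fair coins. Every classifier then has true error $1/2$, but the best fit with $m$ prototypes has expected training error at most $\frac12-\frac18\sqrt{dm/n}$. No choice of density avoids this amount of overfitting.

## 8. Conclusions

Table 1 collects the bounds.

**Table 1.** Bounds for $\operatorname{Pop}(d,m)$.

| Type of bound | Range | Expression |
|---|---|---|
| Lower | $d=2$ | $\lfloor400m/399\rfloor$ |
| Lower | $d,m\ge2$ | $2(d-1)\lfloor(m-1)/2\rfloor+1$ |
| Upper (from Dumitrescu and Pach) | $d=2$ | $2m-1$ |
| Upper | $d,m\ge2$ | $(d+2)(m-1)-1$ |
| Exact | $m=2,3$ | $d(m-1)+1$ |

When $d$ and $n/d$ are both large, $(1+o(1))\,n/d$ freely placed prototypes suffice for any $n$ labelled points in general position, and this many may be necessary. Selected prototypes may need to number $n$ on any point set. These statements concern exact real arithmetic: our constructions use nearly coincident prototypes and provide no uniform margin.

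Two questions remain open. For fixed $d$, our bounds place the coefficient of $m$ between $d-1$ and $d+2$, without determining it. Also, Cover (1965) showed that half-spaces realise almost all labellings of any set in general position up to about two points per parameter. A random labelling has about $n/2$ changes, so Lemma 5 shows that prototypes cannot guarantee asymptotically more than this. We do not know whether they attain it.

## Appendix A. Proof of Proposition 2

Fix an ordering of the labelled set $X$, and let $S\subseteq X$ be a non-empty set of *centres*. Each point outside $S$ *follows* its nearest centre, with ties going to the earliest. Let $N_x$ be the number of followers of $x$, and let $K$ be the number of centres with $N_x\ge2$.

**Realising the labelling with $n-K$ prototypes.** For each centre $x$ we choose a set $Z_x$ of labelled vectors with two properties:

1. There is a unique shortest vector in $Z_x$, and it has the label of $x$.
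2. For each follower $y$, the maximum of $\langle y-x,z\rangle$ over $z\in Z_x$ is positive, and is attained only by vectors with the label of $y$.

Begin with the zero vector, labelled as $x$, and the unit vectors $e_y=(y-x)/\|y-x\|$, labelled as the respective followers $y$. No three points are collinear, so the $e_y$ are distinct and both properties hold. This uses $N_x+1$ vectors.

If $N_x\ge2$, one vector can be saved. If some follower $y$ has the label of $x$, delete the zero vector and shorten $e_y$ slightly. Otherwise all the followers have the same label. In that case replace two vectors $e_y,e_{y'}$ by $e_y+e_{y'}$, which has positive inner product with both because they are not opposite. Either change preserves both properties.

Place prototypes at $x+\varepsilon_xz$ for $x\in S$ and $z\in Z_x$. Take the $\varepsilon_x>0$ small, and decreasing sufficiently fast along the ordering. Each centre is classified correctly by property 1.

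Let $y$ follow $x$. By (2) and property 2, the nearest prototypes to $y$ in the cluster at $x$ have the correct label. Their squared distance from $y$ is at most $\|y-x\|^2-c\varepsilon_x$, for some $c>0$. Earlier centres are strictly further from $y$ than $x$ is, so their clusters do not compete. Prototypes at a later centre $x'$ have squared distance at least $\|y-x\|^2-O(\varepsilon_{x'})$, so they do not compete either. Hence $y$ is classified correctly.

**Choosing the centres.** Put each point in $S$ independently with probability $1/4$, and set $N_x=0$ for $x\notin S$. We bound $N_x$ by a cone argument in the manner of Stone (1977).

Condition on $x\in S$, and divide the plane about $x$ into six half-open cones of angle $\pi/3$. If $y$ and $y'$ lie in the same cone and $0<\|y'-x\|\le\|y-x\|$, then $\|y-y'\|<\|y-x\|$. So when the other points of a cone are listed by distance from $x$, every follower of $x$ precedes the first centre in the list.

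It follows that $N_x$ is stochastically dominated by a sum of six independent geometric variables, each with mean 3 and variance 12. This sum has second moment $18^2+72=396$. Therefore

$$
\mathbb E\sum_{x\in X}N_x^2\le\frac n4\cdot396=99n .
$$

Let $T$ be the sum of those $N_x$ which are at least 2. If $S$ is non-empty, then $T\ge n-2|S|$. Thus $\mathbb ET\ge n\left(\frac12-(\frac34)^n\right)$. The Cauchy–Schwarz inequality now gives, for $n\ge21$,

$$
\mathbb EK\ge\frac{(\mathbb ET)^2}{99n}\ge\frac n{99}\left(\frac12-\left(\frac34\right)^n\right)^2\ge\frac n{400}.
$$

Some choice of $S$, necessarily non-empty, therefore has $K\ge n/400$. This proves the first statement. The second follows for $m\ge21$, and for smaller $m$ it is the trivial bound. ∎

## Appendix B. Proof of Proposition 3

Call the class with $r$ points positive, and put $k=\lceil r/(d-1)\rceil$. By Lemma 1, it is enough to show that the corresponding labelling of $\bar X\subset\mathbb R^{d-1}$ is $(2k+1)$-affine.

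We remove the positive points in $k$ steps, choosing an affine function $h_j$ at step $j$.

- If at least $d$ positive points remain, take a facet of their convex hull. By general position, its hyperplane contains exactly $d-1$ of them and no other point of $\bar X$. Let $h_j$ vanish on this hyperplane and be negative at the other remaining positive points. Remove the $d-1$ points.
- If between 1 and $d-1$ positive points remain, their affine hull contains no other point of $\bar X$. Let $h_j$ vanish at these points and at no other point of $\bar X$. Remove them all.

A positive point removed at step $j$ satisfies $h_1,\dots,h_{j-1}<0$ and $h_j=0$. No $h_j$ vanishes at a negative point.

Choose $\eta>0$ smaller than every non-zero value $|h_j(\bar x)|$, and define

$$
g_{2j-1}=h_j-\eta,\qquad g_{2j}=h_j+\eta\qquad(1\le j\le k).
$$

None of these functions vanishes anywhere on $\bar X$. At a positive point removed at step $j$, the first positive function in the list $g_1,\dots,g_{2k}$ is $g_{2j}$. At a negative point, $g_{2j-1}$ and $g_{2j}$ have the same sign for every $j$. There the first positive function, if one exists, has odd index.

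Now consider the $2k+1$ affine functions

$$
0,\quad\delta g_1,\quad\delta^2g_2,\quad\dots,\quad\delta^{2k}g_{2k}.
$$

Let $\delta>0$ be sufficiently small. At each point of $\bar X$ the unique largest of these is the first positive one, or the zero function if none is positive. Give the positive label to $\delta^2g_2,\delta^4g_4,\dots,\delta^{2k}g_{2k}$, and the negative label to the rest. ∎

## Appendix C. Proof of Lemma 5

Logarithms are to base 2. Write $x_0=1$ and

$$
f_a(x)=\sum_{\ell=0}^d w_{a\ell}\,x_\ell .
$$

Then $t_i^\ell\le x^{(i)}_\ell\le2t_i^\ell$ for $0\le\ell\le d$. Call $i$ a *change* if $a_i\ne a_{i+1}$. We may assume that there is at least one change.

**Gaps.** A *gap of degree $\ell$* is an open interval between consecutive distinct values among $w_{1\ell},\dots,w_{m\ell}$. Gaps of different degrees are regarded as different objects. Their total number $N$ satisfies

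$$
N\le(d+1)(m-1). \tag{3}
$$

Each index $a$ lies *above* or *below* a gap of degree $\ell$, according to the position of $w_{a\ell}$. A gap *separates* two indices if they lie on opposite sides of it. Thus $|w_{a\ell}-w_{b\ell}|$ is the total length of the gaps of degree $\ell$ which separate $a$ and $b$. There are fewer than $m$ such gaps.

Write $|u|$ for the length of a gap $u$. List all the gaps in order of non-increasing length, breaking ties in a fixed way. Call a gap *leading* if, for some pair of indices, it is the first gap in the list to separate them.

As we go through the list, group together the indices which have not yet been separated. The number of groups starts at 1, never exceeds $m$, and increases at every leading gap. So the number $p$ of leading gaps satisfies

$$
1\le p\le m-1. \tag{4}
$$

**Two gaps for each change.** We claim that for each change $i$ there are a leading gap $u_i$ and a gap $v_i$ such that

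$$
a_i\text{ is below }v_i,\qquad a_{i+1}\text{ is above }v_i, \tag{5}
$$

and

$$
\frac{\tau_i}{2}\;\le\;\lambda_i:=\log\frac{|u_i|}{|v_i|}\;\le\;2d\,\tau_{i+1}. \tag{6}
$$

Put $a=a_i$, $b=a_{i+1}$ and $c_\ell=w_{b\ell}-w_{a\ell}$. The sum $\sum_\ell c_\ell x_\ell$ is negative at $x^{(i)}$ and positive at $x^{(i+1)}$. Coefficients of both signs therefore occur, and at most $d$ have each sign.

Let $q$ index the largest positive term at $x^{(i+1)}$. The sum is positive there, so no term exceeds $d$ times this one in absolute value. Hence

$$
|c_\ell|\,t_{i+1}^{\ell}\le2d\,c_q\,t_{i+1}^{q}\qquad(0\le\ell\le d). \tag{7}
$$

Let $k$ index the negative term of greatest absolute value at $x^{(i)}$. The sum is negative there, so

$$
c_q\,t_i^{q}\le2d\,|c_k|\,t_i^{k}. \tag{8}
$$

Multiplying (8) by the case $\ell=k$ of (7) gives $(t_{i+1}/t_i)^{k-q}\le4d^2$. But $t_{i+1}/t_i\ge2^L>4d^2$, and $k\ne q$ because $c_k<0<c_q$. Thus $k<q$, and (8) gives

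$$
c_q\,t_i\le2d\,|c_k|. \tag{9}
$$

Let $u_i$ be the first gap in the list which separates $a$ and $b$. Let $v_i$ be a longest gap of degree $q$ which separates them. Then $u_i$ is leading, (5) holds because $c_q>0$, and

$$
|u_i|\le\max_\ell|c_\ell|\le m|u_i|,\qquad |v_i|\le c_q\le m|v_i| .
$$

From (9) and (7), respectively,

$$
|v_i|\,t_i\le2dm\,|u_i|,\qquad |u_i|\le2dm\,|v_i|\,t_{i+1}^{d}.
$$

Since $\log(2dm)\le L/2\le\tau_i/2$, these inequalities give (6).

**Counting the changes.** Call a change $i$ *fresh* if $v_i$ is not leading and differs from $v_j$ for every earlier change $j$. There are at most $N-p$ fresh changes.

Suppose that $i$ is a change which is not fresh. We claim that some leading gap $u'$ satisfies

$$
\frac{\tau_i}{4}\;\le\;\log\frac{|u_i|}{|u'|}\;\le\;2d\,\tau_{i+1}. \tag{10}
$$

If $v_i$ is leading, take $u'=v_i$ and use (6). Otherwise $v_i=v_j$ for an earlier change $j$. We cannot have $j=i-1$, for then (5) would place $a_i$ both above and below this gap. Thus $j\le i-2$, and (6) gives

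$$
0<\lambda_j\le2d\,\tau_{i-1}=\frac{2d}{L}\,\tau_i\le\frac{\tau_i}{4}.
$$

Take $u'=u_j$. Then $\log(|u_i|/|u'|)=\lambda_i-\lambda_j$, which proves (10).

Let $\rho_1,\dots,\rho_{p-1}\ge0$ be the logarithms of the length ratios of successive leading gaps in the list. The middle expression in (10) is a sum of fewer than $m$ of these numbers. At least one of them must therefore lie in the interval

$$
J_i=\left[\frac{\tau_i}{4m},\ 2d\,\tau_{i+1}\right].
$$

If $i'\ge i+2$, then $J_i$ and $J_{i'}$ are disjoint, because

$$
\frac{\tau_{i'}}{4m}\ge\frac{L\,\tau_{i+1}}{4m}>2d\,\tau_{i+1}.
$$

Each of the $p-1$ numbers thus lies in at most two of the intervals. Hence at most $2(p-1)$ changes are not fresh. By (3) and (4), the total number of changes is at most

$$
(N-p)+2(p-1)=N+p-2\le(d+2)(m-1)-2 .\qquad∎
$$

## Appendix D. Proof of Proposition 11

**Upper bound.** On a lacunary sequence, Lemma 5 shows that every realised labelling has at most $(d+2)(m-1)-2$ sign changes. The same is then true on every subsequence. The family of realised labellings therefore has VC dimension less than $(d+2)(m-1)\le2dm$.

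By Dudley's entropy bound, a family of labellings of $n$ points with VC dimension $V$ has Rademacher complexity $O(\sqrt{V/n})$, with an absolute constant (see Bartlett and Mendelson, 2002). This gives the result.

**Lower bound.** We use the following theorem of Forster (2002). Let $y_1,\dots,y_N\in\mathbb R^d$, where $N\ge d$ and any $d$ of the vectors are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $e_i=Ay_i/\|Ay_i\|$ satisfy

$$
\sum_{i=1}^N e_ie_i^{\mathsf T}=\frac Nd\,I. \tag{11}
$$

Pass to $\bar X\subset\mathbb R^{d-1}$ by Lemma 1, and put $k=\lfloor m/2\rfloor\ge m/3$. Order $\bar X$ by an affine function $\psi$ which takes distinct values on it. Cut it into $\min\{k,n\}$ consecutive groups of nearly equal size, using thresholds $\theta_1<\theta_2<\cdots$ which avoid the values of $\psi$.

Put $F_j=\sum_{i<j}(\psi-\theta_i)$. Since $F_{j+1}-F_j=\psi-\theta_j$, the function $F_j$ is uniquely largest on group $j$.

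For each $j$, let $h_j$ be any affine function with no zero in group $j$. Take the functions $F_j+\delta h_j$ and $F_j-\delta h_j$, labelled $+1$ and $-1$ respectively. For small $\delta>0$ they give an $m$-affine labelling which equals $\operatorname{sgn}h_j$ on group $j$. So we may use a separate half-space for each group.

If $n\le dk$, each group has at most $d$ points and is affinely independent. Every labelling is then realised, and $R_m(X)=1$.

Suppose that $n>dk$, and consider one group $\bar x_1,\dots,\bar x_N$. Its size satisfies $N\ge\lfloor n/k\rfloor\ge\max\{d,n/(2k)\}$. Apply Forster's theorem to $y_i=(1,\bar x_i)\in\mathbb R^d$. Generate the random signs as $\sigma_i=\operatorname{sgn}\gamma_i$, where the $\gamma_i$ are independent standard Gaussian variables, and set

$$
w=\sum_{i=1}^N\gamma_ie_i,\qquad h(\bar x)=\langle w,A(1,\bar x)\rangle .
$$

The sign of $h(\bar x_i)$ is that of $\langle w,e_i\rangle$, which is almost surely non-zero. By (11), $\langle w,e_i\rangle$ has variance $N/d$. Its covariance with $\gamma_i$ is 1, so the two have correlation $\sqrt{d/N}$.

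For centred jointly Gaussian variables with correlation $\rho$, the product of the signs has expectation $(2/\pi)\arcsin\rho$. Therefore

$$
\mathbb E\sum_{i=1}^N\sigma_i\operatorname{sgn}h(\bar x_i)=\frac{2N}{\pi}\arcsin\sqrt{\frac dN}\;\ge\;\frac2\pi\sqrt{dN}.
$$

The maximum in the definition of $R_m(X)$ is at least the value achieved by the labelling we have constructed. Summing over the $k$ groups gives

$$
R_m(X)\;\ge\;\frac{2k}{\pi n}\sqrt{\frac{dn}{2k}}\;\ge\;\frac{2}{\pi\sqrt6}\sqrt{\frac{dm}{n}}\;\ge\;\frac14\sqrt{\frac{dm}{n}} .\qquad∎
$$
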